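# A Short Proof of Proximal Bootstrap Consistency for Finite-Dimensional Regularized Estimators

Claude

*Autonomous unpublished manuscript*

We give a short proof of Theorem 1 of Li (2021). That theorem says that the proximal bootstrap consistently estimates the limit law of a regularized estimator in fixed dimension. The penalty is convex, the loss is locally quadratic in a stochastic sense but may be nonsmooth and nonconvex, and the scores form a Donsker class. We work under Li's assumptions, without the envelope condition in Li's Assumption 4(ii). We read the assumed expansion of the bootstrap score as holding at the initial estimator. The original proof uses it there, and Remark 1 shows that the theorem is false if it holds only at fixed parameter values.

The proof has two ingredients. First, the rescaled estimator and its bootstrap version both equal the same Lipschitz function of a score, up to $o_p(1)$. One inequality, which compares a criterion at two points, gives the rate and the limit for both. Second, resampling does not move the initial estimator. The bootstrap score is therefore needed at only one parameter value, where a variance bound controls it.

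Li (2021) instead proves weak convergence of two criterion processes. That route uses a convexity lemma (Pollard 1991), an argmin continuous mapping theorem (van der Vaart and Wellner 1996), its bootstrap counterpart (Hong and Li 2020), and a bootstrap equicontinuity lemma (Wellner and Zhan 1996). With a nonconvex loss it also needs a separate proof of the $\sqrt n$ rate, which Li leaves implicit. Hejný, Wallin, and Bogdan (2025) carry out the route, rate included, for a related result without the bootstrap. We need none of these four results and no separate rate argument. Apart from elementary inequalities, we use only the central limit theorems for a mean and a bootstrapped mean, and the asymptotic equicontinuity that is part of the Donsker property.

The devices themselves are classical. Comparing an estimator with the minimizer of a quadratic approximation is the method of Pollard (1985) and Andrews (1999). Hjort and Pollard (1993) obtain the rate and the limit together when the criterion is convex. The form of the limit goes back to Knight and Fu (2000), and Quaini and Trojani (2022) describe such limits through proximal operators. Our variance bound uses random signs, as in Giné and Zinn (1984). It replaces an appeal to the Glivenko–Cantelli property of squared Donsker classes (van der Vaart and Wellner 1996, section 2.10) or to the bootstrap Donsker theorem (Præstgaard and Wellner 1993). Our contribution is the reduction of Li's theorem to these elementary steps.

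Section I proves the inequality we need for proximal mappings. Section II gives the setting and the theorem, and Section III concludes. The Appendix contains the proof of the theorem.

## I. Proximal Mappings

Let $\psi:\mathbb R^d\to\mathbb R$ be convex. Let $H$ be symmetric with smallest eigenvalue $2c>0$, and write $\|h\|_H^2=h'Hh$. The scaled proximal mapping is
$$\operatorname{prox}_{H,\psi}(z)=\operatorname*{argmin}_h\left\{\psi(h)+\tfrac12\|h-z\|_H^2\right\}.$$
The minimizer exists and is unique because the criterion is continuous, coercive, and strictly convex. Thus $J(w)=\operatorname{prox}_{H,\psi}(-H^{-1}w)$ minimizes
$$M_w(h)=\psi(h)+h'w+\tfrac12h'Hh.$$

We use the standard growth inequality
$$c\,\|h-J(w)\|^2\le M_w(h)-M_w(J(w)).\tag{1}$$
To verify it, put $j=J(w)$. For $0<s<1$,
$$M_w(j)\le M_w\big((1-s)j+sh\big)\le(1-s)M_w(j)+sM_w(h)-s(1-s)c\|h-j\|^2 .$$
Subtract $M_w(j)$, divide by $s$, and let $s\downarrow0$.

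Adding (1) at $(w,h)=(u,J(v))$ and at $(v,J(u))$ gives
$$2c\|J(u)-J(v)\|^2\le (J(v)-J(u))'(u-v).$$
Hence $J$ is Lipschitz with constant $1/(2c)$, a fact due to Moreau (1965).

## II. Proximal Bootstrap

### A. Notation

The observations $X_1,\dots,X_n$ are i.i.d. with law $P$ and empirical measure $P_n$. Write
$$\mathbb G_n=\sqrt n(P_n-P),\qquad \mathbb G_n^*=\sqrt n(P_n^*-P_n)=n^{-1/2}\sum_{i=1}^nV_{ni}\delta_{X_i}.$$
Li allows multinomial, wild, and other exchangeable bootstraps without listing conditions on the weights. We take the usual ones. The centered weights $V_{ni}$ are exchangeable, independent of the data, and satisfy
$$\sum_iV_{ni}=0,\qquad \frac1n\sum_iV_{ni}^2\xrightarrow{p}1,\qquad \frac1n\max_iV_{ni}^2\xrightarrow{p}0.\tag{2}$$
These conditions cover multinomial counts minus one, and wild weights $\xi_i-\bar\xi$ with i.i.d. $\xi_i$ of unit variance.

The symbols $o_p$ and $O_p$ refer to the joint law of data and weights. By Markov's inequality and bounded convergence, this $o_p(1)$ is the same as Li's $o_p^*(1)$. Estimators, and functions evaluated at them, are taken to be measurable. Statements about suprema use outer probability.

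Weak convergence is denoted by $\rightsquigarrow$. Conditional weak convergence, $T_n^*\overset{P}{\underset{\mathcal W}{\rightsquigarrow}}T$, means
$$\sup_{\phi\in BL_1}|E_{\mathcal W}\phi(T_n^*)-E\phi(T)|\xrightarrow{p}0.$$
Here $E_{\mathcal W}$ is expectation given the data, and $BL_1$ consists of the 1-Lipschitz functions bounded by 1.

### B. Finite-Dimensional Regularized Estimators

Fix $d$. For a loss $\hat Q_n$, a penalty $r$, and a penalty level $\lambda_n\ge0$, the estimator is
$$\hat\beta_n\in\operatorname*{argmin}_{\beta\in\mathbb R^d}\left\{\hat Q_n(\beta)+\frac{\lambda_n}{\sqrt n}r(\beta)\right\}.$$
Let $\hat l_n$ be a gradient or subgradient of $\hat Q_n$, and let $\hat l_n^*$ be its bootstrap analog. Take an initial estimator $\bar\beta_n$ and a symmetric positive definite matrix $\bar H_n$, both computed from the data, and put
$$Z_n^*=\sqrt n\big(\hat l_n^*(\bar\beta_n)-\hat l_n(\bar\beta_n)\big).$$
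For a scale $\alpha_n>0$, the proximal bootstrap estimator is $\hat\beta_n^*=\operatorname{prox}_{\bar H_n,\alpha_n\lambda_nr}(\bar\beta_n-\alpha_n\bar H_n^{-1}Z_n^*)$. Equivalently, it minimizes
$$\alpha_n\lambda_nr(\beta)+\alpha_n(\beta-\bar\beta_n)'Z_n^*+\tfrac12\|\beta-\bar\beta_n\|_{\bar H_n}^2.\tag{3}$$

### C. Assumptions

We keep Li's numbering. The first assumption makes $\hat\beta_n$ consistent.

**ASSUMPTION 1:** *The sequence $\hat\beta_n$ is uniformly tight. There is a lower semicontinuous $Q$, with unique minimizer $\beta_0$, such that $\sup_K|\hat Q_n-Q|=o_p(1)$ for each compact $K$. At $\beta_0$, $Q$ is twice differentiable with gradient $l(\beta_0)$.*

The second controls the error in a quadratic approximation of the loss.

**ASSUMPTION 2:** *The score $Z_n=\sqrt n(\hat l_n(\beta_0)-l(\beta_0))$ is $O_p(1)$. For some symmetric positive definite $H_0$, the remainder*
$$R_n(h)=n\hat Q_n(\beta_0+h/\sqrt n)-n\hat Q_n(\beta_0)-h'Z_n-\tfrac12h'H_0h$$
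*satisfies $\sup_{\|h\|\le\sqrt n\delta_n}|R_n(h)|/(1+\|h\|^2)=o_p(1)$ whenever $\delta_n\to0$.*

The third represents the scores as averages. Its moment condition is equivalent to Li's Lindeberg condition, since $P$ is fixed.

**ASSUMPTION 3:** *There are $\mathbb R^d$-valued functions $g(\cdot,\beta)$ such that $g_0=g(\cdot,\beta_0)$ has $P\|g_0\|^2<\infty$, and*
$$Z_n=\mathbb G_ng_0+o_p(1),\qquad Z_n^*=\mathbb G_n^*g(\cdot,\bar\beta_n)+o_p(1).$$

The fourth lets us replace $\bar\beta_n$ by $\beta_0$ in the bootstrap score. It is part (i) of Li's Assumption 4.

**ASSUMPTION 4:** *The functions $f_\beta=g(\cdot,\beta)-g_0$, for $\beta$ in some ball around $\beta_0$, form a Donsker class, and $P\|f_\beta\|^2\to0$ as $\beta\to\beta_0$.*

The last describes the penalty near $\beta_0$. Write $\rho_t(h)=(r(\beta_0+th)-r(\beta_0))/t$.

**ASSUMPTION 5:** *The function $r:\mathbb R^d\to\mathbb R$ is convex. There is a continuous $\rho=r'_{\beta_0}$ such that $\rho_{t_n}(h_n)\to\rho(h)$ whenever $t_n\downarrow0$ and $h_n\to h$.*

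As a limit of convex functions, $\rho$ is convex. From now on, $M_w$, $J$, and $c$ are those of Section I with $\psi=\lambda_0\rho$ and $H=H_0$, where $\lambda_0=\lim\lambda_n$.

**THEOREM 1 (Li 2021):** *Let Assumptions 1–5 hold, with weights as in (2) and $\lambda_n\to\lambda_0\in[0,\infty)$. Let $\sqrt n(\bar\beta_n-\beta_0)=O_p(1)$, $\bar H_n\xrightarrow{p}H_0$, $\alpha_n\to0$, and $\sqrt n\alpha_n\to\infty$. Then*
$$\sqrt n(\hat\beta_n-\beta_0)\rightsquigarrow\mathcal J\qquad\text{and}\qquad\frac{\hat\beta_n^*-\hat\beta_n}{\alpha_n}\overset{P}{\underset{\mathcal W}{\rightsquigarrow}}\mathcal J,$$
*where $W_0\sim N\big(0,P(g_0-Pg_0)(g_0-Pg_0)'\big)$ and*
$$\mathcal J=J(W_0)=\operatorname*{argmin}_h\left\{\lambda_0r'_{\beta_0}(h)+h'W_0+\tfrac12h'H_0h\right\}.$$

*Remark 1:* Li states the bootstrap expansion in Assumption 3 for every $\beta$ and applies it at $\bar\beta_n$. When $\hat l_n=P_ng$ and $\hat l_n^*=P_n^*g$, the expansion is exact and there is no distinction. In general, validity at each fixed $\beta$ is not enough.

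For example, take $X_i\sim N(0,1)$, $r=0$, $\bar\beta_n=\bar X_n$, $\bar H_n=1$, and
$$\hat Q_n(\beta)=\int_0^{\beta-\bar X_n}\left\{u+n^{-1/2}(1-n|u|)^+\right\}du.$$
Let $\hat l_n$ and $\hat l_n^*$ be the derivatives of this loss on the sample and on a multinomial resample. The bump in the integrand has width $2/n$ and area $n^{-3/2}$. All of Li's assumptions therefore hold in the fixed-$\beta$ reading, with $g(x,\beta)=\beta-x$. Yet $Z_n^*=\sqrt n(\bar X_n-\bar X_n^*)-1$ with probability tending to one. The bootstrap limit is then $N(1,1)$, whereas $\mathcal J\sim N(0,1)$.

## III. Conclusion

Under the assumptions of Section II, consistency of the proximal bootstrap reduces to the central limit theorems for a mean and a bootstrapped mean. The reduction takes one growth inequality and one variance bound, and it does not use the envelope condition of the original statement.

## Appendix: Proof of Theorem 1

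We quote two textbook facts, both of which the original proof also needs. First, if $P\|g_0\|^2<\infty$ and the weights satisfy (2), the ordinary and bootstrap central limit theorems for a mean give
$$\mathbb G_ng_0\rightsquigarrow W_0,\qquad \mathbb G_n^*g_0\overset{P}{\underset{\mathcal W}{\rightsquigarrow}}W_0\tag{4}$$
(Mason and Newton 1992; van der Vaart and Wellner 1996, section 3.6). Second, the empirical process of a Donsker class is asymptotically equicontinuous in $L_2(P)$ (van der Vaart and Wellner 1996, section 2.1). Since $f_{\beta_0}=0$, Assumption 4 thus gives, for each $\eta>0$,
$$\lim_{\delta\downarrow0}\limsup_{m\to\infty}\Pr\Big(\sup_{\|\beta-\beta_0\|\le\delta}\|\mathbb G_mf_\beta\|>\eta\Big)=0.\tag{5}$$

The hypotheses of Theorem 1 are in force throughout. The first lemma serves for both estimators.

**LEMMA 1:** *Let $0<t_n\to0$ and $w_n=O_p(1)$, and let $h_n$ minimize*
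$$\lambda_n\rho_{t_n}(h)+h'w_n+\tfrac12h'H_0h+e_n(h).\tag{6}$$
*If $e_n(h)=o_p(1)(1+\|h\|^2)$ at the two points $h=h_n$ and $h=J(w_n)$, then $h_n=J(w_n)+o_p(1)$.*

*Proof.* Put $j_n=J(w_n)=O_p(1)$ and $D_n=\|h_n-j_n\|$. The criterion (6) is $M_{w_n}+\Delta_n$, where $\Delta_n=\lambda_n\rho_{t_n}-\lambda_0\rho+e_n$. By (1) and the minimality of $h_n$,
$$cD_n^2\le M_{w_n}(h_n)-M_{w_n}(j_n)\le\Delta_n(j_n)-\Delta_n(h_n).$$
By Assumption 5, $\rho_t\to\rho$ uniformly on bounded sets, so $\Delta_n(j_n)=o_p(1)$. Convexity of $r$ gives $\rho_t\ge\rho$ everywhere. Also $|\rho(h)|\le C\|h\|$, because $\rho$ is continuous and positively homogeneous. Hence
$$-\Delta_n(h_n)\le C|\lambda_n-\lambda_0|\,\|h_n\|+|e_n(h_n)|=o_p(1)(1+\|h_n\|^2).$$
Since $\|h_n\|\le D_n+O_p(1)$, we obtain $cD_n^2\le o_p(1)(1+D_n^2)$, so $D_n=o_p(1)$. ∎

The second lemma removes the initial estimator from the bootstrap score.

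**LEMMA 2:** $\mathbb G_n^*f_{\bar\beta_n}=o_p(1)$.

*Proof.* Treat one coordinate of $f_\beta$ at a time. Changing $\bar\beta_n$ on an event of vanishing probability, we may assume $\|\bar\beta_n-\beta_0\|\le\alpha_n$. Put
$$a_i=n^{-1/2}\big(f_{\bar\beta_n}(X_i)-Pf_{\bar\beta_n}\big),\qquad\sigma_n^2=\sum_ia_i^2.$$
The weights sum to zero, so $\mathbb G_n^*f_{\bar\beta_n}=\sum_iV_{ni}a_i$.

We first show $\sigma_n=o_p(1)$. Let $S_n=\sum_i\varepsilon_ia_i$, with i.i.d. fair signs $\varepsilon_i$ independent of the data. Given the signs, the data split into two i.i.d. samples, both of size at least $n/3$ with probability tending to one. The sum of the $a_i$ over a sample of size $m$ is $\sqrt{m/n}$ times that sample's empirical process at $f_{\bar\beta_n}$. The supremum in (5) bounds this value however $\bar\beta_n$ depends on the data, so $S_n=o_p(1)$.

Given the data instead, $Y=S_n^2$ has mean $\sigma_n^2$ and second moment at most $3\sigma_n^4$. The Paley–Zygmund inequality, $\Pr(Y\ge EY/2)\ge(EY)^2/(4EY^2)$, shows that $S_n^2\ge\sigma_n^2/2$ with conditional probability at least $1/12$. Thus, for each $\eta>0$,
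$$\Pr(\sigma_n^2>\eta)\le12\Pr(S_n^2>\eta/2)\to0.$$

Now let $U_i=V_{ni}\mathbf 1\{\sum_kV_{nk}^2\le2n\}$. With probability tending to one, $U_i=V_{ni}$ for all $i$. The $U_i$ are exchangeable, with zero sum and sum of squares at most $2n$. So $EU_1^2\le2$ and $EU_1U_2=-EU_1^2/(n-1)$, and for $n\ge2$,
$$E_{\mathcal W}\Big(\sum_iU_ia_i\Big)^2=\frac{EU_1^2}{n-1}\Big\{n\sigma_n^2-\Big(\sum_ia_i\Big)^2\Big\}\le4\sigma_n^2=o_p(1).$$
Chebyshev's inequality, applied given the data, finishes the proof. ∎

**PROOF OF THEOREM 1:**

*The estimator.* Fix $\eta>0$ and a compact $K\ni\beta_0$. By Assumption 1, $Q-Q(\beta_0)$ has a positive lower bound on the compact set $\{\beta\in K:\|\beta-\beta_0\|\ge\eta\}$. Since $r$ is bounded on $K$, the penalized loss converges to $Q$ uniformly on $K$ in probability. So $\hat\beta_n$ lies in that set with vanishing probability, and tightness gives $\hat\beta_n\xrightarrow{p}\beta_0$.

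The vector $h_n=\sqrt n(\hat\beta_n-\beta_0)$ minimizes (6) with $t_n=n^{-1/2}$, $w_n=Z_n$, and $e_n=R_n$. Both $h_n$ and $J(Z_n)$ are $o_p(\sqrt n)$. For some deterministic $\delta_n\to0$, both therefore have norm at most $\sqrt n\delta_n$ with probability tending to one. Assumption 2 then supplies the hypothesis of Lemma 1. With Assumption 3, (4), and the continuity of $J$,
$$\sqrt n(\hat\beta_n-\beta_0)=J(Z_n)+o_p(1)\rightsquigarrow J(W_0).$$

*The bootstrap.* Assumption 3, Lemma 2, and (4) give $Z_n^*=\mathbb G_n^*g_0+o_p(1)=O_p(1)$. Substitute $\beta=\beta_0+\alpha_nh$ in (3), divide by $\alpha_n^2$, and drop terms free of $h$. This shows that $(\hat\beta_n^*-\beta_0)/\alpha_n$ minimizes (6) with $t_n=\alpha_n$, $w_n=Z_n^*$, and
$$e_n(h)=\tfrac12h'(\bar H_n-H_0)h-h'\bar H_n\frac{\bar\beta_n-\beta_0}{\alpha_n}.$$
Because $\sqrt n\alpha_n\to\infty$, both $\bar\beta_n-\beta_0$ and $\hat\beta_n-\beta_0$ are $o_p(\alpha_n)$. In particular, $e_n(h)=o_p(1)(1+\|h\|^2)$ uniformly in $h$. Lemma 1 and the Lipschitz property of $J$ yield
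$$T_n^*:=\frac{\hat\beta_n^*-\hat\beta_n}{\alpha_n}=J(\mathbb G_n^*g_0)+o_p(1).$$

Finally, for $\phi\in BL_1$,
$$|E_{\mathcal W}\phi(T_n^*)-E\phi(\mathcal J)|\le E_{\mathcal W}\min\big\{2,\|T_n^*-J(\mathbb G_n^*g_0)\|\big\}+\big|E_{\mathcal W}(\phi\circ J)(\mathbb G_n^*g_0)-E(\phi\circ J)(W_0)\big|.$$
The first term does not depend on $\phi$, and its mean tends to zero. The second is $o_p(1)$ uniformly in $\phi$ by (4), since $(\phi\circ J)/\max\{1,1/(2c)\}\in BL_1$. ∎
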